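# Time and Capacity in Parking Permit Problems: An Approximation Scheme and Strong NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 2D parking permit problem, a demand that varies over time must be covered by permits, each with a duration, a capacity and a price. In the group parking permit problem, the only capacities are one and infinity. De Lima, San Felice and Lee asked whether the time and capacity aspects of these problems are independent. Their offline tests were an exact polynomial-time algorithm for the group problem and an FPTAS for the orthogonal case of the 2D problem.

We determine the offline approximability of these problems. Our main result is a deterministic polynomial-time approximation scheme (PTAS) for the 2D parking permit problem, with any number of permit types and all numbers written in binary. It applies to arbitrary time intervals with arbitrary prices and capacities, provided that each may be bought any number of times. It also allows a prescribed number of days to be left unserved. To our knowledge, the best previous polynomial-time ratios were 4 when all days must be served and 16 otherwise.

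We also prove that the group parking permit problem is strongly NP-hard with two permit types, so it has no FPTAS unless P = NP. In the interval model, where permits are aligned, both tests succeed: the group problem is solvable in polynomial time and the 2D problem has an FPTAS.

*Keywords:* parking permit, leasing optimization, capacitated covering, approximation scheme, NP-hardness

## 1. Introduction

Picture a hotel that rents spaces for its guests in a nearby garage. It knows how many cars will come on each day of the season. The garage sells one space for a night, ten spaces for a week, a whole floor for a weekend, and so on. If every permit were for one space, the hotel could find the cheapest plan by linear programming. If the season lasted one day, it would face a knapsack problem, which has an FPTAS. We ask what happens when durations and capacities vary together.

We write $[K]:=\{1,\dots,K\}$ and $z^+:=\max\{z,0\}$. The sets of positive and non-negative integers are $\mathbb N$ and $\mathbb Z_+$. Prices are positive rationals, and numbers are encoded in binary.

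**Problem 1 (2D Parking Permit [11] (2DPP)).** The input consists of demands $r_0,\dots,r_{T-1}\in\mathbb Z_+$ and $K$ permit types. A permit of type $k$ may start on any day $\hat t\in\mathbb Z_+$. It costs $\gamma_k$ and supplies capacity $\phi_k\in\mathbb N$ during $[\hat t,\hat t+\delta_k)$, where $\delta_k\in\mathbb N$. Find a cheapest multiset of permits that supplies at least $r_t$ on every day $t$.

**Problem 2 (Group Parking Permit [7] (GPP)).** There are $K$ lengths $\delta_k$, with prices $\gamma_k$, and a number $M\ge1$. A *single* permit of type $k$ costs $\gamma_k$ and has capacity one. A *group* permit of type $k$ costs $M\gamma_k$ and has unlimited capacity. The goal is as in Problem 1.

Let $R:=\max_t r_t$, and assume $R\ge 1$. Unlimited capacity is the same as capacity $R$, so GPP is a case of 2DPP. It belongs to the *orthogonal* case (O2DPP), where every length is available with every capacity, and the price is a length factor times a capacity factor.

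Our algorithm solves a more general problem, in which prices and availability may change from day to day.

**Problem 3 (Resource Allocation [4] (ResAll)).** The input consists of demands $r_0,\dots,r_{T-1}\in\mathbb Z_+$, an integer $0\le q\le T$, and $n$ *offers*. Offer $i$ has a non-empty interval $I_i\subseteq\{0,\dots,T-1\}$, a capacity $\phi_i\in\mathbb N$ and a price $\gamma_i$. For $x\in\mathbb Z_+^n$, let
$$\operatorname{load}_x(t):=\sum_{i:\,t\in I_i}\phi_ix_i,\qquad \operatorname{cost}(x):=\sum_i\gamma_ix_i .$$
Find a cheapest $x$ such that $\operatorname{load}_x(t)\ge r_t$ on all but at most $q$ days.

2DPP is the case with $q=0$ and one offer for each type and starting day.

De Lima, San Felice and Lee [7] set out to understand how time and capacity interact, and conjectured that the two are not independent. In the offline setting, they identified independence with the existence of an exact polynomial-time algorithm for GPP and an FPTAS for O2DPP. Both questions were left open.

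**Related Work.** Meyerson [12] introduced the parking permit problem, with unit demands and capacities. See Coester and Turoczy [6] for recent results on its online version. Hu *et al.* [11] introduced 2DPP and gave pseudo-polynomial algorithms for a hierarchical case. De Lima *et al.* [7] gave an 8-approximation for GPP, a polynomial-time 8-approximation for the hierarchical case, and a pseudo-polynomial 4-approximation for 2DPP. They proved that 2DPP is NP-hard by a reduction from a knapsack-type problem, which leaves room for an FPTAS.

Better ratios follow from work on resource allocation. If $q=0$ and each offer may be bought at most once, Problem 3 is known as *UFP-cover*. Bar-Noy *et al.* [2] gave a 4-approximation for it. Höhn, Mestre and Wiese [10] gave a quasi-polynomial-time approximation scheme for quasi-polynomially bounded data. Both results extend to unlimited copies, by grouping copies in powers of two. For unlimited copies and arbitrary $q$, Chakaravarthy *et al.* [4] gave a 16-approximation. They optimize over solutions in which each served day relies on copies of a single offer.

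The packing counterpart, unsplittable flow on a path, has a PTAS due to Grandoni, Mömke and Wiese [9]. That guarantee does not transfer to the covering objective.

**Our Contribution.** The main result is a PTAS for ResAll, and hence for 2DPP, O2DPP and GPP (Theorem 14). It rests on a structural theorem (Theorem 12). At a cost factor of $1+\epsilon$, any solution can be reorganized into bundles of identical permits so that, on every day, just $O(1/\epsilon^4)$ bundles supply the *entire* original load. No capacity is lost. This is essential, because repairing even a tiny deficit may require an expensive permit.

We then show that a PTAS cannot be improved to an FPTAS unless P = NP: GPP is strongly NP-hard with two permit types (Theorem 9). So both offline tests of independence fail, as conjectured in [7].

The reason differs from the one expected there. GPP was believed to be weakly NP-hard already in the interval model. We show by short, standard arguments that in this model GPP is polynomial and 2DPP has an FPTAS (Theorems 5 and 6). The obstacle is the overlap of unaligned permits.

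Some ingredients come from earlier work. The plan of proving a structural theorem and then applying dynamic programming follows [4]. Lemma 11 is a case of the factor-two integrality gap for priority line cover, due to Chakrabarty, Grant and Könemann [5]. Paying a little to create slack, and splitting a path where few relevant intervals cross, are familiar ideas from unsplittable flow [1, 3, 9]. Our scheme needs unlimited copies, so it does not give a PTAS for UFP-cover.

**Organization of the Paper.** Section 2 treats the interval model, and Section 3 proves the hardness of GPP. Section 4 presents the approximation scheme and can be read on its own. Section 5 summarizes the results and lists open questions.

## 2. The Interval Model

**Hypothesis 4 (Interval Model [12, 7] (IM)).** Each length $\delta_{k-1}$ divides $\delta_k$, and permits of type $k$ start only at multiples of $\delta_k$.

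Under IM, the pairs $(k,\hat t)$ with $\delta_k\mid\hat t$ and $\hat t<T$ are the nodes of a forest. The parent of a node of type $k<K$ is the node of type $k+1$ whose interval contains it. There are $N\le KT$ nodes. We attach each day as a leaf below its node of type 1, and write $\gamma_v,\phi_v$ for the data of the type of node $v$.

**Theorem 5.** *Under* IM, GPP *can be solved exactly in polynomial time.*

*Proof.* Let $\Lambda:=\{0,r_0,\dots,r_{T-1}\}$, and fix the group permits of an optimum solution. Let $\lambda_v$ count the single permits bought at $v$ and its ancestors. Write $p(v)$ for the parent of $v$, with $\lambda_{p(v)}:=0$ at a root.

The single permits cost $\sum_v\gamma_v(\lambda_v-\lambda_{p(v)})$. The constraints are $\lambda_v\ge\lambda_{p(v)}$, and $\lambda_{p(t)}\ge r_t$ for each day $t$ outside the group permits. This linear program has an optimal vertex. At a vertex all values lie in $\Lambda$, since the variables sharing any other value could be moved together slightly, in either direction.

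So it suffices to consider $\lambda\in\Lambda$. For a day $t$, let $g_t(\lambda):=0$ if $\lambda\ge r_t$, and $g_t(\lambda):=\infty$ otherwise. For a node $v$, let
$$g_v(\lambda):=\min\Big\{M\gamma_v,\ \min_{\lambda'\in\Lambda,\ \lambda'\ge\lambda}\Big(\gamma_v(\lambda'-\lambda)+\sum_{u\text{ child of }v}g_u(\lambda')\Big)\Big\}.$$
The optimum is the sum of $g_v(0)$ over the roots. ∎

The next proof uses the cost scaling of the knapsack FPTAS.

**Theorem 6.** *Under* IM, 2DPP *has an FPTAS.*

*Proof.* The optimum lies between $\gamma_{\min}$ and $\gamma_{\min}\sum_tr_t$, where $\gamma_{\min}$ is the lowest price. By trying polynomially many values, we may assume that we know $G$ with $\mathrm{opt}\le G\le2\,\mathrm{opt}$.

Measure money in units of $\eta:=\epsilon G/(2N)$. Round up to whole units the amount that an optimum solution spends at each node. The total is at most $(1+\epsilon)\mathrm{opt}$, and at most $2N/\epsilon+N$ units.

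Let $h_v(c)$ be the least possible maximum deficit on the days below $v$, when at most $c$ units are spent in its subtree. Then $h_t(c)=r_t$ for a day $t$, and
$$h_v(c)=\min_{c_0+\sum_uc_u\le c}\Big(\max_u h_u(c_u)-\phi_v\lfloor c_0\eta/\gamma_v\rfloor\Big)^+,$$
where $u$ ranges over the children of $v$. Combining the children one at a time evaluates this in time polynomial in the input size and $1/\epsilon$. At each root we take the least $c$ with $h_v(c)=0$. ∎

## 3. The Group Parking Permit Problem

We now let permits start on any day. We first prove hardness for a problem about sliding sums, and then express its constraints through demands.

### 3.1. Sliding Sums

**Problem 7 (Sliding Sums).** The input consists of $w,J\in\mathbb N$ and even integers $0\le\alpha_\tau\le\beta_\tau$ for $0\le\tau<Jw$, with $\beta_{Jw-1}=0$. Decide whether there are $x_0,\dots,x_{Jw-1}\in\mathbb Z_+$ such that
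$$y_\tau:=\sum_{\sigma=(\tau-w+1)^+}^{\tau}x_\sigma\ \in\ \{\alpha_\tau,\beta_\tau\}\qquad\text{for every }\tau.$$

**Lemma 8.** *Sliding Sums is strongly NP-hard.*

*Proof.* Given $a_1,\dots,a_p\in\mathbb N$ with sum $mb$, it is strongly NP-hard to decide whether they can be split into $m$ bins, each with sum $b$. This problem contains 3-Partition [8]. By doubling, assume that $b$ and all $a_i$ are even. Set
$$L:=mb+2,\qquad W:=L+mb,\qquad w:=m+1,\qquad J:=2p+2.$$
Write the index $\tau=jw+u$ as $(j,u)$, with row $0\le j<J$ and column $0\le u\le m$. With $x_{-1,v}:=0$, we have
$$y_{j,u}=\sum_{v\le u}x_{j,v}+\sum_{v>u}x_{j-1,v}.$$
Think of $x_{j,u}$ as the number of tokens in box $u$ after step $j$. Box 0 is a store, and boxes $1,\dots,m$ are the bins.

Require $y_{0,u}=W$ for all $u$. This places $W$ tokens in the store and none elsewhere. For $1\le j\le2p$, require $y_{j,m}=W$, so that tokens are conserved. For these rows and $u<m$,
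$$f_{j,u}:=W-y_{j,u}=\sum_{v\le u}(x_{j-1,v}-x_{j,v})$$
is the net number of tokens moved from box $u$ to box $u+1$ in step $j$. For $i\in[p]$ and $1\le u<m$, require
$$f_{2i-1,0}=L+a_i,\quad f_{2i-1,u}\in\{0,L+a_i\},\qquad f_{2i,0}=-L,\quad f_{2i,u}\in\{0,-L\}.$$
Finally, require $y_{J-1,u}=(m-u)b$ for all $u$. Each requirement allows one or two even, non-negative, polynomially bounded values of $y_{j,u}$.

We claim that steps $2i-1$ and $2i$ together move $a_i$ tokens from the store to one bin, which may be chosen freely, and change nothing else. By induction, before these steps the store has at least $L+a_i$ tokens, and each bin has at most $mb<L$.

In step $2i-1$, a bin can send $L+a_i$ tokens to the right only if it receives them from the left. So exactly one bin $u^*$ gains $L+a_i$ tokens, and any $u^*$ is possible.

In step $2i$, a bin other than $u^*$ can send $L$ tokens to the left only if it receives them from the right. Hence no bin beyond $u^*$ sends tokens. Bin 1 must send, and therefore so must bins $2,\dots,u^*$. The net effect is that $L$ tokens return from $u^*$ to the store. This proves the claim.

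The last row requires $x_{J-1,u}=0$ for all $u$, and $x_{2p,u}=b$ for all $u\ge1$. So a solution exists exactly when the numbers can be split as desired. ∎

### 3.2. The Reduction

Single day permits make the cost of a day a convex function of the capacity supplied by long permits. A group day permit adds a concave kink. With three consecutive days, we can build a cost function whose only minima are two prescribed values.

**Theorem 9.** GPP *is strongly NP-hard, even with $K=2$, lengths $(1,\delta)$ and prices $(1,\delta/2)$, where $\delta$ and $M$ are part of the input. Unless* P = NP, *none of* GPP, O2DPP *and* 2DPP *has an FPTAS.*

*Proof.* Take an instance produced by Lemma 8. Let $Y:=\max_\tau\beta_\tau$ and $\mu_\tau:=(\alpha_\tau+\beta_\tau)/2$. Set
$$P:=12YJ+2,\qquad \delta:=3Pw,\qquad T:=J\delta,\qquad M:=4Y.$$
For $0\le\tau<Jw$ and $0\le\rho<P$, *block* $(\tau,\rho)$ consists of the three days starting at $t(\tau,\rho):=3(\tau P+\rho)$. Their demands are $\alpha_\tau$, $\beta_\tau$ and $M+\mu_\tau$. We call the third day *heavy*. All numbers are polynomially bounded integers.

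We show that the Sliding Sums instance is solvable if and only if
$$\mathrm{opt}\le Z:=P\sum_\tau\big(M+\alpha_\tau/2+\beta_\tau\big).$$

*The cost of a solution.* A long group permit can be replaced by a group day permit on each heavy day that it covers and $Y$ single day permits on each other day that it covers. This costs at most $M\delta/3+2Y\delta/3=M\delta/2$. So we may assume that there are no long group permits.

Suppose there are $\ell$ long single permits, and $c_t$ of them cover day $t$. The cheapest way to complete day $t$ costs $\min\{M,(r_t-c_t)^+\}$. Define
$$\psi_t(y):=y/2+\min\{M,(r_t-y)^+\}.$$
Spreading the price of each long permit over its $\delta$ days gives
$$\operatorname{cost}\ \ge\ \sum_{t=0}^{T-1}\psi_t(c_t). \tag{1}$$
Equality holds if days are completed optimally and no long permit extends past day $T-1$. Each $\psi_t$ is continuous and piecewise linear, with slopes $\pm1/2$.

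Fix a block and drop the index $\tau$. For $y\ge0$, the sum of $\psi_t(y)$ over its three days is at least
$$\frac{3y}2+(\alpha-y)^++(\beta-y)^++M-(y-\mu)^+
= M+\frac\alpha2+\beta+\frac12\operatorname{dist}(y,\{\alpha,\beta\}), \tag{2}$$
and it equals this value when $y\le M+\mu$. To check the identity, note that both sides agree at $0$ and have slopes $-\frac12,\frac12,-\frac12,\frac12$ on the ranges separated by $\alpha,\mu,\beta$.

($\Rightarrow$) Given a solution $x$, start $x_\tau$ long single permits on day $3P\tau$. Every day of a block $(\tau,\rho)$ then has $c_t=y_\tau\in\{\alpha_\tau,\beta_\tau\}$. The last $w$ entries of $x$ vanish, so no permit extends past day $T-1$. By (1) and (2), the cost is $Z$.

($\Leftarrow$) Consider a solution of cost at most $Z$. There are $J\delta/3$ heavy days. Each costs at least $M-c_t$ to complete, and each long permit covers at most $\delta/3$ of them. Hence
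$$\frac{\ell\delta}2+\frac{MJ\delta}3-\frac{\ell\delta}3\ \le\ Z\ \le\ \Big(M+\frac{3Y}2\Big)\frac{J\delta}3,$$
which gives $\ell\le3YJ$.

Let $e_{\tau,\rho}:=\operatorname{dist}(c_{t(\tau,\rho)},\{\alpha_\tau,\beta_\tau\})\in\mathbb Z_+$. The sequence $(c_t)$ has total variation at most $2\ell$. Replace each $c_t$ by its value on the first day of its block. The absolute changes sum to at most $4\ell$, so the right side of (1) changes by at most $2\ell$. By (2),
$$Z\ \ge\ Z+\frac12\sum_{\tau,\rho}e_{\tau,\rho}-2\ell .$$
Thus $\sum_{\tau,\rho}e_{\tau,\rho}\le4\ell<P$, and some $\rho$ has $e_{\tau,\rho}=0$ for every $\tau$.

For this $\rho$, extend the sequence $t(\tau,\rho)$ to all $\tau\in\mathbb Z_+$. It starts before day $3P$ and advances in steps of $3P$. So each long permit covers exactly $w$ consecutive terms. Let $x_\sigma$ count the permits whose first covered term is $t(\sigma,\rho)$. Then $y_\tau=c_{t(\tau,\rho)}\in\{\alpha_\tau,\beta_\tau\}$ for all $\tau<Jw$, as required.

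Finally, the optimum of these instances is a polynomially bounded integer, so an FPTAS would compute it exactly. ∎

## 4. The 2D Parking Permit Problem

We work with the more general Problem 3. Fix an integer $B\ge2$, and let $\kappa:=30B^4$.

A *bundle* with exponent $j\in\mathbb Z_+$ consists of $\lceil B^j/\phi_i\rceil$ copies of one offer $i$. In particular, one copy is a bundle with exponent $0$. The *size* of a bundle is its total capacity, and its cost is its total price. It is *alive* on the days of $I_i$. Families of bundles may contain repetitions. The load of a family on day $t$ is the total size of its members alive on that day.

We first regroup a solution so that few bundles of similar size are alive together. Next we add cheap duplicates that make all but the largest bundles of each day unnecessary. Finally we optimize over solutions of this form.

### 4.1. Regrouping Permits

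Regrouping small permits into larger bundles causes rounding errors, and one permit may be regrouped at many scales. To keep the losses from compounding, we pay for the error at each scale with permits that are never regrouped again.

**Lemma 10.** *For every $x\in\mathbb Z_+^n$ there is a finite family $\mathcal B$ of bundles such that:*

1. $\operatorname{cost}(\mathcal B)\le(1+1/B)^2\operatorname{cost}(x)$*;*
2. *on every day $t$, the load of $\mathcal B$ is at least $\operatorname{load}_x(t)$;*
3. *for every day $t$ and every $s>0$, the members of size at most $s$ alive on day $t$ have total size at most $12B^3s$.*

*Proof.* A *piece* is a pair $(i,y)$ with $y>0$. It is alive on $I_i$, has size $y$, and costs $y\gamma_i/\phi_i$. Start with $x_i$ pieces $(i,\phi_i)$ for each $i$, all of them *unsettled*.

We perform rounds $j=0,1,2,\dots$. At the start of round $j$, every unsettled piece will have size greater than $B^{j-1}$. The *pool* of the round consists of the unsettled pieces of size at most $B^j$.

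**Step 1.** Remove $B^3$ *layers* from the pool, one after another, and settle their pieces. A layer is an inclusion-minimal subfamily of the current pool that covers every day covered by the current pool. It is empty if the pool is empty.

Among three intervals with a common point, one lies in the union of the other two. So at most two pieces of a layer are alive on any day.

**Step 2.** Let $\mathcal P$ be what remains of the pool, and let $Q:=B^{j+1}$. Enlarge some pieces of $\mathcal P$ to size $Q$, leaving them unsettled, and discard the others. Choose them so that their cost is at most $\operatorname{cost}(\mathcal P)$, and their load on each day $t$ is at least $Q\lfloor\operatorname{load}_{\mathcal P}(t)/Q\rfloor$.

To see that this is possible, consider the system
$$\sum_{p\in\mathcal P\text{ alive on }t}z_p\ \ge\ \big\lfloor\operatorname{load}_{\mathcal P}(t)/Q\big\rfloor\quad\text{for all }t,\qquad 0\le z_p\le1 .$$
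The ones in each column of the covering matrix are consecutive. So the matrix is totally unimodular and the polytope is integral [13]. Give the variable of $p=(i,y)$ the price $Q\gamma_i/\phi_i$. The point $z_p=y/Q$ is feasible and has price $\operatorname{cost}(\mathcal P)$. Hence some integral point is no more expensive, and it gives the required choice.

**Step 3.** Add $B^2$ extra copies of every piece in the cheapest of the $B^3$ layers, and settle them.

The number of unsettled pieces never grows, and it falls whenever the pool is non-empty. So the process terminates.

*Load.* Step 2 lowers the load of a day by less than $B^{j+1}$, and only if a piece of $\mathcal P$ is alive on that day. Such a day is covered by every layer. Step 3 therefore adds more than $B^2\cdot B^{j-1}=B^{j+1}$ to its load. So no round decreases any load.

*Cost.* Consider the total cost of the unsettled pieces and of all layers removed so far. It starts at $\operatorname{cost}(x)$ and never increases. The extra copies of a round cost at most $B^2/B^3=1/B$ times the layers of that round. So the final pieces cost at most $(1+1/B)\operatorname{cost}(x)$.

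A piece that was never enlarged is a single copy of an offer. Any other piece settled in round $j$ has the form $(i,B^j)$ with $\phi_i\le B^{j-1}$. Replace it by the bundle of $\lceil B^j/\phi_i\rceil$ copies of $i$. This multiplies its size and cost by a factor between $1$ and $1+1/B$. The resulting family $\mathcal B$ satisfies items 1 and 2.

*Small bundles.* On any day, at most $2B^3+2B^2\le3B^3$ bundles from round $j$ are alive. Their sizes lie in $(B^{j-1},\frac32B^j]$. Given $s$, let $h$ be the largest integer with $B^{h-1}<s$. Later rounds produce no bundle of size at most $s$. Round $h$ contributes at most $3B^3s$ to the total in item 3. Earlier rounds contribute at most
$$3B^3\cdot\tfrac32\sum_{j<h}B^j\ \le\ 9B^3\,B^{h-1}\ <\ 9B^3s .$$
This proves item 3. ∎

### 4.2. Keeping Only the Largest Bundles

The next lemma follows from [5]. We include its primal-dual proof.

**Lemma 11.** *Let $\mathcal B$ be a finite, linearly ordered family of bundles, and let $d\in\mathbb N$. Call a day crowded if at least $d$ members are alive on it. For a crowded day $t$, let $\operatorname{top}(t)$ consist of the first $d$ of those members. There is a subfamily $\mathcal H$ that meets $\operatorname{top}(t)$ for every crowded $t$ and satisfies $\operatorname{cost}(\mathcal H)\le\frac2d\operatorname{cost}(\mathcal B)$.*

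*Proof.* Number the members in order, and let $\nu(t)$ be the number of the last member of $\operatorname{top}(t)$. Say that $u$ *hits* $t$ if $u\in\operatorname{top}(t)$. Equivalently, $u$ is alive on day $t$ and its number is at most $\nu(t)$.

Start with $z_t=0$ for all crowded days, and process these days by non-decreasing $\nu(t)$. If no chosen bundle hits $t$, raise $z_t$ until some $u\in\operatorname{top}(t)$ satisfies
$$\sum_{t'\text{ hit by }u}z_{t'}=\operatorname{cost}(u),$$
and choose $u$. For every bundle, this sum stays at most its cost. Afterwards, examine the chosen bundles in reverse order of choice, and delete each one whose removal leaves all crowded days hit. Let $\mathcal H$ be the result.

We claim that a day $t$ with $z_t>0$ is hit by at most two members of $\mathcal H$. Otherwise take three. The interval of one of them, $u$, lies in the union of the other two intervals. No chosen bundle hit $t$ when it was processed, so $u$ was chosen then or later. When $u$ was examined for deletion, the days processed before $t$ were therefore still hit by bundles chosen before $u$.

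Any other day $t'$ hit by $u$ has $\nu(t')\ge\nu(t)$. One of the other two bundles is alive on $t'$ and has number at most $\nu(t)$, so it hits $t'$ too. Thus $u$ would have been deleted, a contradiction.

It follows that $\operatorname{cost}(\mathcal H)\le2\sum_tz_t$. Each crowded day is hit by exactly $d$ members of $\mathcal B$, so $d\sum_tz_t\le\operatorname{cost}(\mathcal B)$. ∎

For a family $\mathcal F$, let $\operatorname{load}^\kappa_{\mathcal F}(t)$ be the total size of its $\kappa$ largest members alive on day $t$, or of all its members alive on that day if there are fewer.

**Theorem 12.** *For every $x\in\mathbb Z_+^n$ there is a finite family $\mathcal F$ of bundles with*
$$\operatorname{cost}(\mathcal F)\le(1+1/B)^3\operatorname{cost}(x)\qquad\text{and}\qquad \operatorname{load}^\kappa_{\mathcal F}(t)\ge\operatorname{load}_x(t)\ \text{ for every }t.$$

*Proof.* Take $\mathcal B$ from Lemma 10 and order it by non-increasing size. Apply Lemma 11 with $d:=24B^4$. Form $\mathcal F$ by adding to $\mathcal B$ another $12B^3$ copies of each member of $\mathcal H$. These copies cost at most
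$$12B^3\cdot\frac2d\operatorname{cost}(\mathcal B)=\frac{\operatorname{cost}(\mathcal B)}B .$$

If day $t$ is not crowded, then fewer than $d\le\kappa$ members of $\mathcal B$ already supply $\operatorname{load}_x(t)$.

Otherwise, let $s$ be the smallest size in $\operatorname{top}(t)$. By item 3 of Lemma 10, the other members of $\mathcal B$ alive on day $t$ have total size at most $12B^3s$. The added copies of one member of $\mathcal H\cap\operatorname{top}(t)$ supply at least that much. These copies and $\operatorname{top}(t)$ are $d+12B^3\le\kappa$ bundles, and together they supply at least the whole load of $\mathcal B$ on day $t$. ∎

### 4.3. The Dynamic Program

Let $\mathcal U$ contain $\kappa$ distinguishable copies of every bundle with exponent at most $j_0:=\lceil\log_2R\rceil$. Thus $|\mathcal U|\le\kappa n(j_0+1)$.

A *choice* for day $t$ is a set $C\subseteq\mathcal U$ of at most $\kappa$ bundles alive on that day. Let $\operatorname{miss}(t,C)$ be $1$ if their total size is less than $r_t$, and $0$ otherwise. The dummy days $-1$ and $T$ have only the empty choice.

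Take days $-1\le a<b\le T$, choices $C_a,C_b$ for them, and an integer $0\le p\le q$. Define $F(a,C_a,b,C_b,p):=0$ if $b=a+1$. Otherwise let
$$F(a,C_a,b,C_b,p):=\min\Big\{\operatorname{cost}\big(C\setminus(C_a\cup C_b)\big)+F(a,C_a,t,C,p_1)+F(t,C,b,C_b,p_2)\Big\}. \tag{3}$$
The minimum is over days $a<t<b$, choices $C$ for $t$, and $p_1,p_2\in\mathbb Z_+$ with $p_1+p_2+\operatorname{miss}(t,C)\le p$. An empty minimum is $\infty$.

The algorithm computes $F^*:=F(-1,\emptyset,T,\emptyset,q)$ and buys the union of the choices made in a recursion that attains this value.

The recurrence remembers only two choices, although a bundle may be needed on many days that are far apart. A suitable splitting order nevertheless charges each bundle at most once.

**Lemma 13.** *If $F^*<\infty$, the algorithm returns a feasible solution of cost at most $F^*$. Moreover, if $\mathcal F\subseteq\mathcal U$ satisfies $\operatorname{load}^\kappa_{\mathcal F}(t)\ge r_t$ on all but at most $q$ days, then $F^*\le\operatorname{cost}(\mathcal F)$.*

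*Proof.* A recursion makes exactly one choice for each day, and at most $q$ of them miss. Every chosen bundle is paid for in the call that chooses it or in an ancestor of that call. This proves the first statement.

For the second, number the members of $\mathcal F$ by non-increasing size. Let $C_t$ consist of the first $\kappa$ members alive on day $t$, and let $\nu(t)$ be the number of the last of them. If fewer than $\kappa$ are alive, let $C_t$ contain all of them and set $\nu(t):=\infty$. For $u\in\mathcal F$,
$$u\in C_t\iff u\text{ is alive on day }t\text{ and its number is at most }\nu(t). \tag{4}$$

In each call with boundaries $a,b$, split at a day $t$ that maximizes $\nu(t)$ over $a<t<b$, and use the choice $C_t$. At most $q$ of these choices miss, so the allowances $p_1,p_2$ can be set accordingly.

Every boundary other than a dummy day was itself selected as a maximizer, over a range containing the current one. Hence such boundaries satisfy
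$$\nu(a)\ge\nu(t')\quad\text{and}\quad\nu(b)\ge\nu(t')\qquad\text{for all }a<t'<b. \tag{5}$$

Fix $u\in\mathcal F$, with interval $I$. Follow the recursion from its root. The interval $I$ stays strictly between the boundaries of one call until some day $t\in I$ is selected. Every other day $t'\in I$ is selected in a descendant of that call.

Suppose $t'>t$ and $u\in C_{t'}$. The left boundary $a$ of the call that selects $t'$ satisfies $t\le a<t'$. So $u$ is alive on day $a$. By (4) and (5), we have $u\in C_a$, and this call does not pay for $u$. The case $t'<t$ is symmetric.

Thus only the call that selects $t$ can pay for $u$. This recursion costs at most $\operatorname{cost}(\mathcal F)$. ∎

**Theorem 14.** *For every $0<\epsilon\le1$, there is a deterministic $(1+\epsilon)$-approximation algorithm for* ResAll *(Problem 3) that runs in time $S^{O(1/\epsilon^4)}$, where $S$ is the binary length of the input. In particular,* 2DPP, O2DPP *and* GPP *have a PTAS, without assuming* IM.

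*Proof.* Let $B:=\lceil4/\epsilon\rceil$, so that $(1+1/B)^3\le1+\epsilon$. If the instance is infeasible, then $F^*=\infty$ by Lemma 13. Otherwise apply Theorem 12 to an optimum solution $x$, obtaining $\mathcal F$.

Lower every exponent greater than $j_0$ to $j_0$. This does not increase the cost, and each altered bundle still has size at least $R$. Then keep at most $\kappa$ copies of each bundle, which does not change $\operatorname{load}^\kappa_{\mathcal F}$. Now $\mathcal F\subseteq\mathcal U$, and
$$\operatorname{load}^\kappa_{\mathcal F}(t)\ge\min\{\operatorname{load}_x(t),R\}\qquad\text{for every }t.$$
By Lemma 13, the algorithm returns a feasible solution of cost at most $\operatorname{cost}(\mathcal F)\le(1+\epsilon)\mathrm{opt}$.

Each day has at most $\sum_{i\le\kappa}\binom{|\mathcal U|}{i}\le\big(en(j_0+1)\big)^\kappa=S^{O(\kappa)}$ choices. So evaluating (3) by increasing $b-a$ takes time $S^{O(\kappa)}$, and $\kappa=O(1/\epsilon^4)$. ∎

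## 5. Discussion

Assume P ≠ NP. By the offline tests proposed in [7], time and capacity are independent when permits are aligned, and are not independent in general. Their interaction rules out an FPTAS, but every fixed accuracy can still be reached in polynomial time.

**Summary of Results.** Table 1 compares the results with the earlier bounds known to us. They answer open questions 1 and 2 of [7] and the approximability part of question 4. They also give ratio $1+\epsilon$ where question 6 asked for a constant; a constant already follows from [2].

| Problem | Earlier polynomial-time ratio | This paper |
|---|---|---|
| GPP under IM | 2 [7] | exact (Theorem 5) |
| 2DPP under IM | 4 [2] | FPTAS (Theorem 6) |
| GPP, O2DPP, 2DPP | 4 [2] | PTAS and strong NP-hardness (Theorems 14 and 9) |
| ResAll, $q=0$ | 4 [2] | PTAS (Theorem 14) |
| ResAll, arbitrary $q$ | 16 [4] | PTAS (Theorem 14) |

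*Table 1: Offline results.*

**Summary of Open Questions.**

1. Does 2DPP have an approximation scheme with running time $f(\epsilon)\cdot S^{O(1)}$?
2. Can Theorem 14 be extended to limited supply, and hence to UFP-cover? Both the regrouping and the duplication in Section 4 use copies that the original solution did not buy.
3. Theorem 9 uses short permits of large capacity together with long permits of small capacity. It leaves open question 5 of [7]: can the problem be solved exactly in polynomial time, without IM, when capacities grow with length and divide one another?

## References

[1] A. Anagnostopoulos, F. Grandoni, S. Leonardi, and A. Wiese. A mazing $2+\epsilon$ approximation for unsplittable flow on a path. In *SODA*, 2014.

[2] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A unified approach to approximating resource allocation and scheduling. *Journal of the ACM*, 48(5):1069–1090, 2001.

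[3] P. Bonsma, J. Schulz, and A. Wiese. A constant-factor approximation algorithm for unsplittable flow on paths. *SIAM Journal on Computing*, 43(2):767–799, 2014.

[4] V. T. Chakaravarthy, A. Kumar, S. Roy, and Y. Sabharwal. Resource allocation for covering time varying demands. In *ESA*, 2011.

[5] D. Chakrabarty, E. Grant, and J. Könemann. On column-restricted and priority covering integer programs. In *IPCO*, 2010.

[6] C. Coester and A. Turoczy. Primal-dual online algorithms for the parking permit problem. In *ESA*, 2026. arXiv:2607.08262.

[7] M. S. de Lima, M. C. San Felice, and O. Lee. Group parking permit problems. *Discrete Applied Mathematics*. DOI: 10.1016/j.dam.2019.05.013.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] F. Grandoni, T. Mömke, and A. Wiese. A PTAS for unsplittable flow on a path. In *STOC*, 2022.

[10] W. Höhn, J. Mestre, and A. Wiese. How unsplittable-flow-covering helps scheduling with job-dependent cost functions. In *ICALP*, 2014.

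[11] X. Hu, A. Ludwig, A. Richa, and S. Schmid. Competitive strategies for online cloud resource allocation with discounts: The 2-dimensional parking permit problem. In *ICDCS*, pages 93–102, 2015.

[12] A. Meyerson. The parking permit problem. In *FOCS*, pages 274–282, 2005.

[13] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
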